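# The Minimax Error of Dimensionality Reduction with Point-Distribution Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The method Ψ-DR of Zhang and Ting embeds $k$ distributions by multidimensional scaling and locates each point from its similarities to them. Its known error bound is $O(k^2\log(k/\delta)/n_{\min})$, and it presupposes that these similarities can be reproduced exactly in the target space. We remove that hypothesis and determine the minimax error for arbitrary sample sizes and small failure probabilities $\delta$. A debiased version of Ψ-DR attains it, and the matching lower bound holds for every characteristic kernel. When the eigengap is proportional to $k$ and the samples are balanced, the error is of order $\log(1/\delta)/n$. Three points per distribution suffice for this rate, while no method is consistent with two.

## 1. Introduction

Dimensionality reduction is often applied to data drawn from several distributions, such as classes or cell types. Zhang & Ting (2026), cited below as ZT, proposed to preserve the similarity of each point to each distribution. Their algorithm Ψ-DR applies classical multidimensional scaling (MDS) to $k$ empirical kernel mean embeddings and then places the $n$ points in $\mathbb R^p$ by multilateration.

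Their main result (ZT, Theorem 5.7, with its finite-sample form Theorem 5.8) is that, with probability at least $1-\delta$ and after an orthogonal alignment,
$$\frac1n\sum_i\|z_i-z_i^*\|^2\le C\,\frac{k^2}{n_{\min}}\Big(1+\log\frac{2k}\delta\Big).$$
Here $n_{\min}$ is the smallest sample size. The constant depends on $p$, the eigengap and the conditioning of the multilateration. ZT conclude that the least represented distribution limits the accuracy.

This bound has no matching lower bound. Moreover, the ideal point $z_i^*$ must solve $k$ equations in $p<k$ unknowns, so it need not exist. The proof also treats the clusters as independent samples, although they are computed from the data. We therefore ask: *how accurately can the embedding defined by point-distribution similarity be learned, and what does that accuracy depend on?*

Our contributions are:

1. A target that exists under the eigengap condition alone and equals $z_i^*$ whenever $z_i^*$ exists.
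2. An error bound with a universal constant for a debiased Ψ-DR. It is uniform over the input space and covers data-dependent clusters.
3. A lower bound that matches it jointly in the sample sizes, $k$, the eigengap, the total spread of the distributions and $\delta$.
4. A sharper analysis of uncorrected Ψ-DR, including the exact order of its loss from bias when multilateration is centred.

## 2. Related Work

Earlier results concern the stability of MDS, the embedding of estimated distributions, and the estimation of moments from grouped data.

Adding a point to an MDS configuration goes back to Gower (1968) and to landmark MDS (de Silva & Tenenbaum, 2004), where its interpretation as a projection appears. Arias-Castro et al. (2020) prove perturbation bounds for MDS and trilateration around exactly realizable configurations. Vishwanath & Arias-Castro (2025) show that MDS is minimax optimal for realizable dissimilarities with independent errors.

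For distributions observed through samples, Acharyya et al. (2025) bound the error in the MDS coordinates of the distributions themselves. Gachon et al. (2026) obtain the rate $k^{-1/2}+m^{-1/2}$ for the covariance operator of $k$ random kernel mean embeddings with $m$ points each.

The closest work is Duchi et al. (2022). They use within-group U-statistics to recover a subspace of $\mathbb R^d$ that contains all group means. Their bound has variance terms of orders $1/n_c$ and $1/n_c^2$, multiplied by $d+\log(1/\delta)$. They match it for Gaussian random means at constant $\delta$. Bourarach et al. (2026) observe that two points per distribution give the parametric rate for the covariance of kernel mean embeddings. They also use moment matching for lower bounds in a related problem. We borrow both the debiasing and the moment matching.

These results do not determine the error of the points placed by Ψ-DR. The means need not lie in a $p$-dimensional subspace, the feature space may be infinite-dimensional, and multilateration involves a third moment. The form of our rate, a head bounded deterministically plus a sub-Gaussian tail, is familiar from Rademacher sums (Montgomery-Smith, 1990).

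## 3. Problem Formulation

Let $\kappa$ be a continuous positive definite kernel on a compact set $\mathcal X$, with $\kappa(x,x)\le1$ and feature map $\phi:\mathcal X\to\mathcal H$. Let $\nu_1,\dots,\nu_k$ have kernel mean embeddings $\mu_1,\dots,\mu_k$, with average $\bar\mu$. Put $a_c=\mu_c-\bar\mu$ and, for a self-adjoint operator $M$,
$$S=\sum_ca_c\otimes a_c,\qquad T[M]=\sum_c\langle a_c,Ma_c\rangle\,a_c .$$
Then $\|a_c\|\le2$ and $\operatorname{tr}S\le k$. We write $\top$ for adjoints, $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. The nonzero ones are those of the double-centred matrix $\mathbf B^*$ of ZT. Suppose $\lambda_p>\lambda_{p+1}$. Let $V:\mathbb R^p\to\mathcal H$ have the top $p$ orthonormal eigenvectors as columns, and set $P=VV^\top$ and $\Lambda=V^\top SV$.

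Classical MDS places $\nu_c$ at the anchor $\bar z_c=V^\top a_c$. A point $x$ is located from the equations
$$\|z-\bar z_c\|^2=2\big(1-\langle\phi(x),\mu_c\rangle\big),\qquad c=1,\dots,k.\tag{1}$$
ZT linearize (1) by subtracting the equation of one reference anchor. We subtract the average equation, as in landmark MDS, and call this *centred multilateration*. Its least-squares solution is denoted $z^*(x)$.

**Proposition 3.1 (Population Embedding).**

(a) *We have $z^*(x)=V^\top\phi(x)+t$, where $t=\frac12\Lambda^{-1}V^\top T[P]$.*

(b) *The skewness $\beta:=\big(\|t\|^2+\|(I-P)T[P]\|^2/(4\lambda_p^2)\big)^{1/2}$ is at most $\frac12\max_c\|a_c\|\sqrt{\operatorname{tr}\Lambda/\lambda_p}$.*

(c) *If (1) is solvable at some $x$, then its solution is $z^*(x)$ and $\beta\le3$. If it is solvable $\nu_c$-almost everywhere for every $c$, then $\lambda_{p+1}=0$.*

Thus the almost sure existence of the ideal points of ZT forces the means to be exactly $p$-dimensional. The condition $\beta\le3$ is weaker. For example, it holds whenever $\lambda_1+\dots+\lambda_p\le9\lambda_p$.

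*Problem 3.2.* Given $n_c$ points from each $\nu_c$, with $n=\sum_cn_c$, find $z_1,\dots,z_n\in\mathbb R^p$ with small loss
$$\mathcal E=\min_{Q\in\mathcal O(p)}\frac1n\sum_{i=1}^n\|z_i-Qz^*(x_i)\|^2 .$$

## 4. Moment Decomposition and Estimation Strategy

By Proposition 3.1, the target depends on the distributions only through $S$ and $T$. Both are sums over $c$, so unbiased errors in their terms partly cancel, whereas biases accumulate. We therefore use products of distinct observations.

For a nonempty index set $C_c'$, let $\operatorname{Av}_c$ denote the average over ordered triples $(i_1,i_2,i_3)$ of distinct elements of $C_c'$. If $|C_c'|\le2$, repetitions are allowed.

**Algorithm 1 (Debiased Ψ-DR).** The input is the data, nonempty subsets $C_1',\dots,C_k'$ of $\{1,\dots,n\}$, and $p$.

1. Compute the empirical means $\hat\mu_c$ of the subsets, and $\psi_i=\phi(x_i)-\frac1k\sum_c\hat\mu_c$.
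2. Set $\hat S=\sum_c\operatorname{Av}_c\,\psi_{i_1}\otimes\psi_{i_2}$ and $\hat T[M]=\sum_c\operatorname{Av}_c\,\langle\psi_{i_1},M\psi_{i_2}\rangle\psi_{i_3}$.
3. Form $\hat V,\hat P,\hat\Lambda$ from the $p$ largest eigenvalues of $\hat S$, which must be positive.
4. Set $\hat t=\frac12\hat\Lambda^{-1}\hat V^\top\hat T[\hat P]$ and return $\hat z(x)=\hat V^\top\phi(x)+\hat t$.

The *plug-in version* allows repetitions in every subset. By Proposition 3.1(a) applied to the empirical measures, it is exactly Ψ-DR with centred multilateration.

**Time complexity.** With explicit features of dimension $D$, computing and diagonalizing $\hat S$ costs $O(nD^2+D^3)$. For Step 4, put $y_i=\hat V^\top\psi_i$ and $Y=\sum_iy_i$ within a subset. The required sum over distinct triples is
$$\sum_ly_l\Big(\|Y-y_l\|^2-\sum_i\|y_i\|^2+\|y_l\|^2\Big).$$
The running time is therefore linear in $n$.

## 5. Theoretical Analysis

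Three lemmas control the moments, the MDS step and the multilateration step. They give the upper bound, which we then show to be optimal. Table 1 lists the results, and all proofs are in the appendices. The letter $C$ denotes universal constants.

*Table 1. Overview of the results.*

| Result | Content | Reference |
|---|---|---|
| Moment concentration | Errors of $\hat S$ and $\hat T$ | Lem. 5.4 |
| Weighted MDS stability | Error of $\hat P$ | Lem. 5.5 |
| Multilateration stability | No condition number is needed | Lem. 5.6 |
| Uniform error bound | Error of Algorithm 1 | Thm. 5.7 |
| Minimax error | Matching lower bound | Thm. 5.8 |
| Uncorrected Ψ-DR | Cost of the bias | Thm. 5.9 |

**Assumption 5.1 (Bounded Kernel).** The kernel is continuous and positive definite, and $\kappa(x,x)\le1$.

Other bounded kernels reduce to this case by rescaling $\phi$, which rescales $z^*$ and $\hat z$ by the same factor.

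**Assumption 5.2 (Independent Samples).** The points are independent. There is a fixed partition $C_1,\dots,C_k$ with $x_i\sim\nu_c$ for $i\in C_c$. Its sizes are ordered as $1\le n_1\le\dots\le n_k$.

No sample size has to grow. The subsets given to the algorithm may differ from the true ones. We measure the difference by
$$\rho=\sum_c\min\{1,|C_c\triangle C_c'|/n_c\}.$$

**Assumption 5.3 (Eigengap and Spread).** We have $\lambda_p-\lambda_{p+1}\ge\Delta>0$ and $\operatorname{tr}S\le\tau\le k$.

One may always take $\tau=k$. Algorithm 1 uses neither $\Delta$ nor $\tau$.

For $\delta\in(0,1)$, put
$$\ell=\log\frac e\delta,\qquad s=\#\{c:n_c\le2\},\qquad h=\sum_c\frac1{n_c},\qquad \omega_c=\min\{\tau,1\}\,\mathbf 1\{c\le\lceil\tau\rceil\}.$$
The quantity that governs the error is
$$R^2=\min_{j\in\{s,\dots,k\}}\Big\{j^2+\ell\sum_{c>j}\Big(\frac{\omega_c}{n_c}+\frac1{n_c^2}\Big)\Big\}.\tag{2}$$
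The $j$ smallest samples are charged their worst-case error. The others contribute only their variance.

**Lemma 5.4 (Moment Concentration).** *Under Assumptions 5.1–5.3, the following holds with probability at least $1-\delta/2$. For all input subsets with $R+\rho\le\tau/2$ and all finite-rank orthogonal projectors $\Pi$,*
$$\|\hat S-S\|_{\rm HS}\le C(R+\rho),\qquad \|(\hat T-T)[\Pi]\|\le C(R+\rho)\Big(1+\|\Pi-P\|_{\rm HS}+\frac{|\operatorname{tr}(\Pi\hat S)|}\tau\Big).$$
*On the same event, the plug-in version run on the true subsets satisfies this statement with $h$ in place of $\rho$.*

The proof takes no union bound over the distributions and does not require any single $\hat\mu_c$ to be accurate.

**Lemma 5.5 (Weighted MDS Stability).** *Let $\hat S$ be self-adjoint with $\|\hat S-S\|_{\rm HS}\le\eta\le\Delta/4$, and put $\theta=4\eta/(3\Delta)$. Then*
$$\|\hat P-P\|_{\rm HS}\le\theta,\qquad\|(\hat P-P)S^{1/2}\|_{\rm HS}\le\theta\sqrt{\lambda_p}.$$

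The first inequality is of Davis–Kahan (1970) type. The second contains $\lambda_p$ rather than $\lambda_1$, which removes the condition number from the next lemma.

**Lemma 5.6 (Multilateration Stability).** *If in addition $\|(\hat T-T)[\hat P]\|\le\eta$, then some $Q\in\mathcal O(p)$ satisfies*
$$\|\hat V^\top-QV^\top\|\le3\eta/\Delta,\qquad\|\hat t-Qt\|\le5(1+\beta)\eta/\Delta.$$

**Theorem 5.7 (Uniform Error Bound).** *Under Assumptions 5.1–5.3, the following holds with probability at least $1-\delta$, simultaneously for all input subsets with $R+\rho\le\Delta/C$. Algorithm 1 is well defined, and*
$$\min_{Q\in\mathcal O(p)}\sup_{x\in\mathcal X}\|\hat z(x)-Qz^*(x)\|^2\le C(1+\beta)^2\,\frac{(R+\rho)^2}{\Delta^2}.$$
*If the alignment may include a translation, the factor $(1+\beta)^2$ can be dropped.*

Since the statement is simultaneous, it applies to the output of any clustering method.

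In the setting of ZT we have $\rho=0$ and $\beta\le3$. If $n_{\min}\ge3$, taking $j=0$ in (2) gives the bound
$$C\,\frac{k\log(e/\delta)}{\Delta^2\,n_{\min}}.$$
The constant of ZT contains $p/\Delta^2$ and a squared Lipschitz constant. Our bound saves a factor $k$ and removes $\log k$, $p$ and the Lipschitz constant. If $\Delta\asymp k$ and the sizes are equal, it is $O(\log(e/\delta)/n)$.

For the lower bound, let $\mathcal F(\Delta,\tau)$ be the class of tuples $(\nu_1,\dots,\nu_k)$ that satisfy Assumption 5.3 and have $\beta\le3$. Let $\mathcal M$ be the infimum of all $\epsilon^2$ for which some estimator has $\mathbb P(\mathcal E>\epsilon^2)\le\delta$ throughout $\mathcal F(\Delta,\tau)$. The estimator may use the true partition and all parameters.

**Theorem 5.8 (Minimax Error).** *Let Assumptions 5.1 and 5.2 hold, with $\kappa$ characteristic and $|\mathcal X|\ge p+2$. There is $\gamma_0>0$, depending only on $\kappa$ and $p$, with the following property. Whenever $k\ge p+3$, $n\ge1/\gamma_0$, $\tau\le k$, $0<\Delta\le\gamma_0\tau$ and $\delta\le1/10$,*
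$$\gamma_0\min\Big\{1,\frac{R^2}{\Delta^2}\Big\}\le\mathcal M\le C\min\Big\{1,\frac{R^2}{\Delta^2}\Big\}.$$

For $\tau=k$, definition (2) gives $\max\{s^2,h\}\le R^2\le s^2+2\ell h$. At fixed $\delta$, therefore,
$$\mathcal M\asymp\min\Big\{1,\ \frac1{\Delta^2}\Big(s^2+\sum_c\frac1{n_c}\Big)\Big\}.$$
So the relevant sample size is the harmonic mean rather than the minimum. If $\Delta=\gamma_0k$ and $k\to\infty$, uniform consistency is possible exactly when $s/k\to0$. With three points per distribution the error is of order $1/n$. With two it is bounded away from zero.

**Theorem 5.9 (Uncorrected Ψ-DR).** *Let Assumptions 5.1–5.3 hold and use the true subsets.*

(a) *If $R+h\le\Delta/C$, then with probability at least $1-\delta$ the plug-in version satisfies the bound of Theorem 5.7 with $h$ in place of $\rho$. On the same event, let $z^{o}$ be the closed-form output of ZT with reference anchor $o$. For one $Q\in\mathcal O(p)$ and every $x$ at which (1) is solvable,*
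$$\|z^{o}(x)-Qz^*(x)\|^2\le C\,\frac k\Delta\Big(\frac{(R+h)^2}{\Delta^2}+\frac\ell{n_o}\Big).$$

(b) *Suppose the conditions of Theorem 5.8 hold and $h\ge1/\gamma_0$. On some member of $\mathcal F(\Delta,\tau)$, with probability at least $1/2$, the plug-in version is undefined or has $\mathcal E\ge\gamma_0\min\{1,h^2/\Delta^2\}$.*

For $\Delta\asymp k$, part (a) gives $O(\log(e/\delta)/n_{\min})$ for the unchanged algorithm of ZT. With equal sizes, fixed $\delta$ and $n_{\min}$ above a constant, the plug-in version has worst-case error of exact order $1/n+1/n_{\min}^2$. Debiasing removes the second term.

## 6. Conclusion

The population Ψ-DR embedding is determined by a second and a third moment of the kernel means. Debiasing both moments gives the minimax error $\min\{1,R^2/\Delta^2\}$, without assuming that the similarities are exactly realizable. In particular, the points can be embedded consistently even when no individual distribution can be estimated consistently.

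## A. Proof of Proposition 3.1

(a) Since $\sum_c\bar z_c=0$, the residual of the $c$-th equation minus the average residual is
$$g_c(z)=-2\langle z,\bar z_c\rangle+\|\bar z_c\|^2-\tfrac1k\operatorname{tr}\Lambda+2\langle\phi(x),a_c\rangle.\tag{3}$$
The normal equation $\sum_cg_c(z)\bar z_c=0$ reads $2\Lambda z=V^\top T[P]+2V^\top S\phi(x)$. Now use $V^\top S=\Lambda V^\top$.

(b) For every bounded linear map $M$ on $\mathcal H$ and all real $b_c$,
$$\Big\|M\sum_cb_ca_c\Big\|\le\|MSM^\top\|^{1/2}\Big(\sum_cb_c^2\Big)^{1/2}.\tag{4}$$
Take $M=(SP+\lambda_p(I-P))^{-1}$. Then $\beta=\frac12\|MT[P]\|$ and $\|MSM\|\le1/\lambda_p$. Apply (4) with $b_c=\|\bar z_c\|^2$, for which $\sum_cb_c^2\le\max_c\|a_c\|^2\operatorname{tr}\Lambda$.

(c) A solution $z$ of (1) makes every $g_c$ vanish, so $z=z^*(x)$. Also $\|z\|\le\frac1k\sum_c\|z-\bar z_c\|\le2$. The identity $\sum_cg_c(z)a_c=0$ gives
$$T[P]=2S(Vz-\phi(x)).$$
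Since $\|MS\|\le1$, we obtain $\beta\le3$.

The same identity gives $(I-P)S\phi(x)=-\frac12(I-P)T[P]$, which does not depend on $x$. If this holds almost everywhere under each $\nu_c$, integration gives $(I-P)Sa_c=0$ for all $c$. Then $(I-P)S^2=0$, so $\lambda_{p+1}=0$. ∎

## B. Proof of Lemma 5.4

**Step 1: a Bernstein inequality.** Let $(X_c,Y_c,Y_c')$ be independent triples, with $X_c$ centred in a separable Hilbert space and $Y_c,Y_c'\ge0$. Suppose that $\|X_c\|\le Y_c+Y_c'$, and that $\|Y_c\|_{L^q}\le K_c\sqrt q$ and $\|Y_c'\|_{L^q}\le L_cq$ for all $q\ge1$. Then for $u\ge1$, with probability at least $1-e^{-u}$,
$$\Big\|\sum_cX_c\Big\|\le C\sqrt{u\sum_c(K_c^2+L_c^2)}+Cu\max_cL_c.\tag{5}$$

We recall the standard proof, which follows Yurinskii (1974). Split $X_c$ in the proportion $Y_c:Y_c'$ and centre both parts. It then suffices to treat the cases $Y'\equiv0$ and $Y\equiv0$ separately.

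We have $\mathbb E\|\sum_c X_c\|\le(\sum_c\mathbb E\|X_c\|^2)^{1/2}$. The Doob martingale increments $d_c$ of $\|\sum_c X_c\|$ satisfy $|d_c|\le\|X_c\|+\mathbb E\|X_c\|$. Hence the conditional expectation of $e^{vd_c}$ is at most $e^{Cv^2K_c^2}$ in the first case. In the second case it is at most $e^{Cv^2L_c^2}$ for $|v|\le1/(CL_c)$ (Vershynin, 2018, Propositions 2.5.2 and 2.7.1). Chernoff's bound gives (5).

Until Step 4 we use the true subsets. Put $\xi_c=\hat\mu_c-\mu_c$ and $\bar\xi=\frac1k\sum_c\xi_c$. Applying (5) to $n_c$ summands bounded by $2/n_c$ gives
$$\big(\mathbb E\|\xi_c\|^q\big)^{1/q}\le C\sqrt{q/n_c}.\tag{6}$$

**Step 2: the sample sizes.** We may assume $R\le\tau/2$, since otherwise there is nothing to prove. Let $j$ attain the minimum in (2), and put $H=\sum_{c>j}\omega_c/n_c$.

Since $j\le\tau/2$, we have $\sum_{c>j}\omega_c\ge\tau/2$. The average of $1/n_c$ over $j<c\le\lceil\tau\rceil$ is thus at most $2H/\tau$. As $1/n_c$ is nonincreasing,
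$$\frac1{n_c}\le\frac{2H}\tau\quad(c\ge\lceil\tau\rceil),\qquad\sum_{c>j}\frac1{n_c}\le\frac{2kH}\tau.\tag{7}$$
By (5)–(7), $k\|\bar\xi\|\le2j+C\sqrt{\ell kH/\tau}$ with probability at least $1-\delta/8$. On this event
$$k\|\bar\xi\|^2\le CR^2/\tau.\tag{8}$$

**Step 3: known centre.** Let $\Phi$ be a fixed bilinear or trilinear map on $\mathcal H$, of norm at most one, with values in a separable Hilbert space. Put
$$X_c=\operatorname{Av}_c\Phi\big(\phi(x_{i_1})-\bar\mu,\ \phi(x_{i_2})-\bar\mu,\dots\big)-\Phi(a_c,a_c,\dots).$$
Always $\|X_c\|\le16$. For $c>j$ we have $n_c\ge3$, so $\mathbb EX_c=0$.

Allowing repetitions changes the law of the triple by at most $3/n_c$ in total variation. It turns the average into $\Phi(a_c+\xi_c,a_c+\xi_c,\dots)$. Since $\|a_c\|,\|\xi_c\|\le2$, it follows that
$$\|X_c\|\le C\big(\|a_c\|\|\xi_c\|+\|\xi_c\|^2+1/n_c\big).$$
By (6), we may apply (5) with the following parameters:

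- For $j<c<\lceil\tau\rceil$, where $\omega_c=1$, take $K_c=C/\sqrt{n_c}$ and $L_c=0$.
- For $c\ge\lceil\tau\rceil$, take $K_c=C\|a_c\|/\sqrt{n_c}$ and $L_c=C/n_c$.

By (7) and $\sum_c\|a_c\|^2\le\tau$, we have $\sum_cK_c^2\le CH$. Also $\ell\max_cL_c\le C\ell H/\tau\le CR^2/\tau\le CR$. Adding the first $j$ terms gives $\|\sum_cX_c\|\le CR$ with probability at least $1-\delta/8$.

Apply this to the three maps $u\otimes v$, $\langle u,Pv\rangle w$ and $u\otimes v\otimes w$. Let $\tilde S,\tilde T$ be defined like $\hat S,\hat T$, with $\phi(x_i)-\bar\mu$ in place of $\psi_i$. Contracting a tensor in $\mathcal H^{\otimes3}$ against $\Pi-P$ multiplies its norm by at most $\|\Pi-P\|_{\rm HS}$. So with probability at least $1-\delta/2$, we have (8) and, for all $\Pi$,
$$\|\tilde S-S\|_{\rm HS}\le CR,\qquad\|(\tilde T-T)[\Pi]\|\le CR(1+\|\Pi-P\|_{\rm HS}).\tag{9}$$
The rest of the proof is deterministic.

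**Step 4: other subsets.** The laws of the triples for $C_c$ and $C_c'$ are within total variation distance $3\min\{1,|C_c\triangle C_c'|/n_c\}$. Indeed, if both sets have at least three elements, the distance is the probability that a triple from the larger set leaves their intersection. Otherwise the sets are equal or $|C_c\triangle C_c'|/n_c\ge1/3$.

Passing to the subsets $C_c'$ therefore changes $k\bar\xi$, and each of the three sums in Step 3, by at most $C\rho$. Since $\tau\le k$, the bounds (8) and (9) remain true with $R'=R+\rho$ in place of $R$. For the plug-in version, $\bar\xi$ is unchanged and the sums change by at most $Ch$, so we take $R'=R+h$.

**Step 5: estimated centre.** We have $\phi(x_i)-\bar\mu=\psi_i+\bar\xi$ and $\sum_c\operatorname{Av}_c\psi_{i_1}=0$. Expanding gives
$$\tilde S=\hat S+k\,\bar\xi\otimes\bar\xi,\qquad\tilde T[\Pi]=\hat T[\Pi]+\operatorname{tr}(\Pi\hat S)\bar\xi+2\hat S\Pi\bar\xi+k\|\Pi\bar\xi\|^2\bar\xi.$$
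When $R'\le\tau/2$, (8) gives $k\|\bar\xi\|^2\le CR'$ and
$$\|\bar\xi\|\le CR'/\tau.\tag{10}$$
The first identity and (9) now yield $\|\hat S-S\|_{\rm HS}\le CR'$, and hence $\|\hat S\|\le C\tau$. Substituting these bounds into the second identity completes the proof. ∎

## C. Proof of Lemma 5.5

Let $E=\hat S-S$, and let $(v_l)$ be an orthonormal eigenbasis of $S$, including its kernel. By Weyl's inequality, the spectrum of $\hat S$ is at least $\lambda_p-\eta$ on the range of $\hat P$, and at most $\lambda_{p+1}+\eta$ on its complement.

Project the identity $(\hat S-\lambda_l)v_l=Ev_l$ by $I-\hat P$ if $l\le p$, and by $\hat P$ if $l>p$. This gives
$$\|(\hat P-P)v_l\|\le\frac43\,\frac{\|Ev_l\|}{\lambda_l-\lambda_{p+1}}\quad(l\le p),\qquad\|(\hat P-P)v_l\|\le\frac43\,\frac{\|Ev_l\|}{\Delta}\quad(l>p).$$
Summing the squares proves the first claim.

For the second claim, weight the squares by $\lambda_l$. The function $\lambda/(\lambda-\lambda_{p+1})^2$ decreases on $(\lambda_{p+1},\infty)$, so it is at most $\lambda_p/\Delta^2$ at $\lambda_1,\dots,\lambda_p$. For $l>p$, use $\lambda_l\le\lambda_p$. ∎

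## D. Proof of Lemma 5.6

Take the polar decomposition $\hat V^\top V=QN$. Then $I\succeq N\succeq N^2=V^\top\hat PV\succeq(1-\theta)I$, so $\|\hat V^\top V-Q\|\le\theta$. Consequently
$$\hat V^\top-QV^\top=\hat V^\top(\hat P-P)+(\hat V^\top V-Q)V^\top$$
has norm at most $2\theta\le3\eta/\Delta$.

Put $G=\hat\Lambda^{-1}\hat V^\top$. Then
$$G\hat S=\hat V^\top,\qquad\|G\|\le\frac4{3\lambda_p},\qquad\|GSG^\top\|\le\|\hat\Lambda^{-1}\|+\eta\|G\|^2\le\frac{16}{9\lambda_p}.$$
Since $2SVt=PT[P]$,
$$2(\hat t-\hat V^\top Vt)=G(\hat T-T)[\hat P]-2G(\hat S-S)Vt+GT[\hat P-P]+G(I-P)T[P].$$
We bound the four terms in order.

- The first has norm at most $\theta$.
- The second has norm at most $2\beta\theta$.
- For the third, use (4) with $b_c=\langle a_c,(\hat P-P)a_c\rangle$. By Lemma 5.5, $\sum_cb_c^2\le4\|(\hat P-P)S^{1/2}\|_{\rm HS}^2\le4\lambda_p\theta^2$. So the norm is at most $8\theta/3$.
- For the fourth, $\|G(I-P)\|=\|G(\hat P-P)\|\le\|G\|\theta$ and $\|(I-P)T[P]\|\le2\lambda_p\beta$. So the norm is at most $8\beta\theta/3$.

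Finally, $\|(\hat V^\top V-Q)t\|\le\beta\theta$. Altogether $\|\hat t-Qt\|\le(\frac{11}6+\frac{10}3\beta)\theta\le5(1+\beta)\eta/\Delta$. ∎

## E. Proof of Theorem 5.7

Work on the event of Lemma 5.4, and let $C_*\ge1$ be its constant. Put $\eta=3C_*(R+\rho)$. If the constant of the theorem is large enough, then $\eta\le\Delta/4$. Since $\Delta\le\tau$, we also have $R+\rho\le\tau/2$.

Lemma 5.5 gives $\|\hat P-P\|_{\rm HS}\le1/3$. Weyl's inequality gives $\hat\Lambda\succ0$ and
$$0<\operatorname{tr}(\hat P\hat S)\le\operatorname{tr}\Lambda+p\Delta/4\le5\tau/4.$$
Taking $\Pi=\hat P$ in Lemma 5.4, we get $\|(\hat T-T)[\hat P]\|\le\eta$. Now apply Lemma 5.6 to
$$\hat z(x)-Qz^*(x)=(\hat V^\top-QV^\top)\phi(x)+(\hat t-Qt).$$
A translation removes the last term, which is the only one whose bound involves $\beta$. ∎

## F. Proof of Theorem 5.8

For the upper bound, use Algorithm 1 if $R\le\Delta/C$. Otherwise output zero, which has loss at most $16$.

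For the lower bound, fix an estimator with $\mathbb P(\mathcal E>\epsilon^2)\le\delta$ on $\mathcal F(\Delta,\tau)$. We say that it *succeeds for* a tuple of distributions if its loss against that tuple's target is at most $\epsilon^2$. In this appendix and the next, $K$ and the constants in $\gtrsim$ depend only on $\kappa$ and $p$.

For a nonincreasing sequence $v_c\ge0$, define
$$R(v)^2=\min_{0\le j\le k}\Big\{j^2+\ell\sum_{c>j}v_c\Big\}.$$
Let $R_1$ correspond to $v_c=\omega_c/n_c$, and $R_2$ to $v_c=1/n_c^2$. Taking $j$ in (2) to be the largest of $s$ and the two minimizers gives $R^2\le R_1^2+R_2^2+s^2$. It therefore suffices to prove $\epsilon\gtrsim\min\{1,X/\Delta\}$ for each $X\in\{R_1,R_2,s\}$.

**Step 1: a finite model.** Fix distinct points $u_1,\dots,u_{p+2}$. Their features are affinely independent, because an affine dependence would give two distributions with the same mean embedding. The differences of the features therefore span a space $W$ of dimension $p+1$.

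Choose a distribution $\pi$ with positive mass on each point, such that its feature covariance is not a multiple of $I_W$. Any $\pi$ near $(\frac12,\frac12,0,\dots,0)$ will do. Choose an orthonormal basis $e_1,\dots,e_{p+1}$ of $W$ in which this covariance has a positive $(p,p+1)$ entry. This entry is needed only in Appendix G. Let $P_0$ project onto the span of $e_1,\dots,e_p$.

For a small $r\le p^{-1/2}$ and every $y\in W$ with $\|y\|\le r$, there is a distribution $\nu_y$ on these points with mean embedding $\mu_\pi+y$. It is affine in $y$ and has masses at least $\pi_l/2$. Hence
$$\chi^2(\nu_{y'}\,\|\,\nu_y)\le K\|y-y'\|^2.$$
All our hypotheses have the form $\nu_c=\nu_{y_c}$.

Let $\mathcal G$ be the event that each $u_l$ occurs at least $n\pi_l/4$ times. Each count has mean at least $n\pi_l/2$ and variance at most its mean. By Chebyshev's inequality, $\mathbb P(\mathcal G)\ge9/10$ under every hypothesis once $\gamma_0$ is small.

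Consider two maps $V^\top\phi+t$ and $V'^\top\phi+t'$, where $V,V'$ are isometries into $W$. Suppose that, on $\mathcal G$, one output has loss at most $\epsilon^2$ against both. We claim that
$$\|P-P'\|\le K\epsilon,\qquad\text{and}\qquad\|Vt-V't'\|\le K\epsilon\ \text{ if }\|t'\|\le3.\tag{11}$$
By the triangle inequality, after some alignment $Q$ the two maps differ by at most $K\epsilon$ at every $u_l$. Taking differences between the points gives $\|V^\top-QV'^\top\|\le K\epsilon$, and then $\|t-Qt'\|\le K\epsilon$. The claim follows from
$$P-P'=V(V^\top-QV'^\top)+(VQ-V')V'^\top,\qquad Vt-V't'=V(t-Qt')+(VQ-V')t'.$$

**Step 2: creating the eigengap.** Put $m=\lfloor k/(p+3)\rfloor$, so that $k/(2p+6)\le m\le k/4$. We vary only the distributions indexed by $J=\{1,\dots,m\}$. From the others, form $p+2$ blocks of size $m$.

Take a regular simplex $w_1,\dots,w_{p+2}$ in $W$ with $\sum_l w_l=0$ and $\sum_l w_l\otimes w_l=I_W$. Given $L\succeq0$ on $W$, place block $l$ as follows.

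- If $m=1$, put its member at $L^{1/2}w_l$.
- If $m\ge2$, put $\lfloor m/2\rfloor$ members at each of $\pm L^{1/2}w_l/\sqrt{2\lfloor m/2\rfloor}$.

All unspecified $y_c$ are zero. Then
$$S=L+\sum_{c\in J}y_c\otimes y_c-\frac1k\Big(\sum_{c\in J}y_c\Big)^{\otimes2}.\tag{12}$$

We choose a small constant $\alpha\le r/2$ first and $\gamma_0$ afterwards. Every hypothesis below has $\|y_c\|\le2\alpha$ on $J$ and
$$S=AI_W+3\Delta P_0+F,\qquad0\le A\le2\alpha^2\tau,\qquad\|F\|\le\Delta,\qquad\|L\|\le A+3\Delta.\tag{13}$$
Such a hypothesis belongs to $\mathcal F(\Delta,\tau)$, for the following reasons.

- In the blocks, $\|y_c\|^2\le2\|L\|/m\le(4p+12)(2\alpha^2+3\gamma_0)\le r^2$.
- The eigengap is at least $\Delta$.
- The trace is at most $(p+1)(2\alpha^2+4\gamma_0)\tau\le\tau$.
- We have $\lambda_1\le2\lambda_p$, so $\beta\le r\sqrt{2p}\le3$ by Proposition 3.1(b).

If an operator $M$ commutes with $P$, then
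$$\langle e_{p+1},Me_p\rangle=\big\langle e_{p+1},\big(M(P_0-P)-(P_0-P)M\big)e_p\big\rangle.$$
Therefore
$$|\langle e_{p+1},Me_p\rangle|\le2\|M\|\,\|P-P_0\|.\tag{14}$$
With $M=3\Delta P_0+F$, this gives $\|P-P_0\|\ge|F_{p,p+1}|/(8\Delta)$.

**Step 3: allocating the perturbation.** For each sequence $v$ as above, there are $b_c\in[0,1]$, supported on $J\cap\{c:v_c>0\}$, such that
$$\sum_{v_c>0}\frac{b_c^2}{v_c}\le\ell,\qquad b:=\sum_cb_c=\min\Big\{\Delta,\frac{R(v)}{2p+6}\Big\}.\tag{15}$$
We first find a nonincreasing sequence on $\{1,\dots,k\}$ that satisfies the inequality and has sum $B\ge R(v)$.

If $\sum_{v_c>0}1/v_c\le\ell$, take $b_c=\mathbf 1\{v_c>0\}$. Otherwise take $b_c=\min\{1,uv_c\}$, with $u$ chosen so that $\sum b_c^2/v_c=\ell$. Let $j$ be the number of entries equal to one. Since $b_c/v_c\le u$, we have $\ell\le uB$. Hence
$$R(v)^2\le j^2+B\sum_{c>j}uv_c=j^2+B(B-j)\le B^2.$$
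Restricting the sequence to $J$ keeps at least a fraction $m/k$ of its sum. Scaling it down gives (15).

**Step 4: the terms $R_1$ and $R_2$.** In each case we construct a null hypothesis with $F=0$ and data law $\mathbb P_0$. We also construct a mixture $\mathbb P_1$ of alternatives such that
$$F_{p,p+1}\ge\alpha^2b/2\ \text{ for every alternative},\qquad\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{\ell/4}.\tag{16}$$

This suffices. Let $\mathcal A$ be the event that $\mathcal G$ holds and the estimator succeeds for some alternative. Then $\mathbb P_1(\mathcal A)\ge0.8$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal A)\ge0.64\,e^{-\ell/4}>\delta$. So on some sample in $\mathcal A$ the estimator also succeeds for the null. By (11) and (14), $\epsilon\gtrsim b/\Delta\gtrsim\min\{1,R(v)/\Delta\}$.

*Construction for $R_1$.* Put $\omega=\min\{\tau,1\}$ and $J'=\{c\in J:c\le\lceil\tau\rceil\}$. Use (15) with $v_c=\omega_c/n_c$. Since $b\le\Delta\le\tau$, we have $b_c\le\omega$. For $c\in J'$, the null and the single alternative are
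$$y_c=\alpha\sqrt\omega\,e_p,\qquad y_c'=y_c+\alpha\,b_c\,\omega^{-1/2}e_{p+1}.$$
Set $A=\alpha^2\omega|J'|(1-|J'|/k)\le2\alpha^2\tau$ and $L=AI_W+3\Delta P_0-A\,e_p\otimes e_p$.

By (12), the null has $F=0$. For the alternative, the only nonzero entries of $F$ are
$$F_{p,p+1}=F_{p+1,p}=\alpha^2b(1-|J'|/k),\qquad0\le F_{p+1,p+1}\le\alpha^2\sum_cb_c^2/\omega\le\alpha^2b.$$
Thus $\|F\|\le2\alpha^2b\le\Delta$, and (13) holds. The second moment in (16) is at most $\exp(K\alpha^2\sum_cn_cb_c^2/\omega)\le e^{K\alpha^2\ell}$. This proves (16) for small $\alpha$.

*Construction for $R_2$.* We use a mixture over signs, as in Ingster & Suslina (2003). Apply (15) with $v_c=1/n_c^2$, and set $A=0$ and $L=3\Delta P_0$. The null has $y_c=0$ on $J$. The alternatives have
$$y_c=\pm\alpha\sqrt{b_c}\,(e_p+e_{p+1}),\qquad c\in J,$$
with independent uniform signs. By (12) and Cauchy–Schwarz, every choice of signs gives $F=f\,(e_p+e_{p+1})^{\otimes2}$ with $\frac34\alpha^2b\le f\le\alpha^2b$. Thus (13) holds.

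The two densities for group $c$ with respect to $\pi$ have the form $1\pm\varphi_c$. Here $\mathbb E_\pi\varphi_c=0$ and $\chi_c:=\mathbb E_\pi\varphi_c^2\le2K\alpha^2b_c\le1$. The second moment in (16) equals
$$\prod_{c\in J}\frac{(1+\chi_c)^{n_c}+(1-\chi_c)^{n_c}}2\le\prod_{c\in J}\cosh(n_c\chi_c)\le e^{2K^2\alpha^4\ell}.$$
This proves (16) for small $\alpha$.

**Step 5: the term $s$.** Assume $s\ge1$, so that $R_2\ge1/2$. Let $s_0\ge2$ be an integer depending on $\alpha$, chosen below. If $\min\{s,\Delta\}\le s_0$, then $\min\{1,s/\Delta\}\le2s_0\min\{1,R_2/\Delta\}$ and Step 4 applies.

Otherwise put $q=\lfloor\min\{s,\Delta\}\rfloor$, so that $s_0\le q\le\gamma_0k\le m$. Set $A=0$ and $L=3\Delta P_0$. Let $\zeta_1,\dots,\zeta_q$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\zeta_c=0$ and $\mathbb E\zeta_c^3=2$.

For $\sigma\in\{+1,-1\}$, consider the prior $y_c=\sigma\alpha\zeta_ce_p$ for $c\le q$. The law of at most two draws from $\nu_y$ is a polynomial of degree at most two in $y$. The two priors have the same first two moments, so they induce the same law of the data.

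Every realization has $F=f\,e_p\otimes e_p$ with $0\le f\le4\alpha^2q\le\Delta$. Hence (13) holds, $P=P_0$, and
$$\langle e_p,Vt\rangle=\frac{\langle e_p,T[P_0]\rangle}{2(3\Delta+f)}.$$
Write $y_c=a_c+\bar y\,e_p$, where $\bar y=\sigma\alpha\sum_c\zeta_c/k$. Since $m\ge2$, the blocks are symmetric and contribute nothing to $\sum_c\|y_c\|^2\langle y_c,e_p\rangle$. Expanding this sum gives
$$\sigma\alpha^3\sum_c\zeta_c^3=\langle e_p,T[P_0]\rangle+\bar y\big(\operatorname{tr}S+2\langle e_p,Se_p\rangle\big)+k\bar y^3.$$
Consequently
$$\sigma\langle e_p,T[P_0]\rangle\ge\alpha^3\sum_c\zeta_c^3-4\alpha\Big|\sum_c\zeta_c\Big|.$$
By the law of large numbers, we can choose $s_0$ so that the right side is at least $\alpha^3q$ with probability at least $9/10$. Call these realizations *good*. They satisfy $\sigma\langle e_p,Vt\rangle\ge\alpha^3q/(8\Delta)$.

Under the common data law and for each $\sigma$, the estimator succeeds for some good realization of sign $\sigma$ with probability at least $0.8$. These two events and $\mathcal G$ therefore intersect. By (11), $\epsilon\gtrsim q/\Delta\gtrsim\min\{1,s/\Delta\}$. Decreasing $\gamma_0$ if necessary completes the proof. ∎

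## G. Proof of Theorem 5.9

(a) The first assertion follows from Appendix E and the last sentence of Lemma 5.4. By (5), we also have $\|\xi_o\|\le C\sqrt{\ell/n_o}$ with probability at least $1-\delta/2$. Work on both events.

Fix an $x$ at which (1) is solvable. Then $\beta\le3$, $\|z^*(x)\|\le2$ and $g_o(z^*(x))=0$. Let $\hat g_c$ be the empirical version of (3), and let $\hat z$ be the plug-in output at $x$. It minimizes $\sum_c\hat g_c^2$, whereas $z^o$ minimizes
$$\sum_c(\hat g_c-\hat g_o)^2=\sum_c\hat g_c^2+k\hat g_o^2.$$
Comparing this objective at $z^o$ and at $\hat z$ gives
$$4(z^o-\hat z)^\top\hat\Lambda(z^o-\hat z)\le k\,\hat g_o(\hat z)^2.$$

Put $\vartheta=(R+h)/\Delta$. The quantities $\|\hat z-Qz^*(x)\|$ and $\|\hat V^\top-QV^\top\|$ are at most $C\vartheta$. So is $|\operatorname{tr}\hat\Lambda-\operatorname{tr}\Lambda|/k$, by Weyl's inequality and $p\Delta\le k$. By (10), the empirical version of $a_o$ differs from $a_o$ by at most $\|\xi_o\|+C\vartheta$.

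Comparing (3) term by term now gives $|\hat g_o(\hat z)|\le C(\vartheta+\|\xi_o\|)$. The claim follows from $\hat\Lambda\succeq\frac34\Delta I$ and $k/\Delta\ge1$.

(b) Use the null hypothesis of the construction for $R_2$, for which $S=3\Delta P_0$. Let $\Sigma_c$ be the feature covariance of $\nu_c$. If $r$ was chosen small enough, the choice of basis gives $\langle e_{p+1},\Sigma_ce_p\rangle\gtrsim1$ for all $c$. The plug-in operator satisfies
$$\mathbb E\hat S=S+\Big(1-\frac1k\Big)\sum_c\frac{\Sigma_c}{n_c}.$$
Changing one point of $C_c$ changes $\hat S$ by at most $C/n_c$ in Hilbert–Schmidt norm. The Efron–Stein inequality, applied to each coordinate, gives $\mathbb E\|\hat S-\mathbb E\hat S\|_{\rm HS}^2\le Ch$.

Since $h\ge1/\gamma_0$, Chebyshev's inequality shows that, with probability at least $9/10$,
$$\langle e_{p+1},\hat Se_p\rangle\gtrsim h,\qquad\|\hat S\|\le3\Delta+2h.$$
If the algorithm is defined, the range of $\hat V$ lies in $W$. Inequality (14), applied to $\hat S$ and $\hat P$, gives $\|\hat P-P_0\|\gtrsim\min\{1,h/\Delta\}$. On $\mathcal G$, (11) turns this into the claimed bound on $\mathcal E$, after a last decrease of $\gamma_0$. ∎

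## H. Limitation

The constant in the lower bound depends on the kernel and on $p$. We do not claim that the dependence on $\rho$, or on large $\beta$, is optimal. Nor do we bound $\rho$ for a particular clustering method. Like the analysis of ZT, ours concerns linearized multilateration without the optional recentring of each subset.
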